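# A Short Proof That Gradient Descent Solves Nonlinear Tomographic Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fridovich-Keil, Valdivia, Wetzstein, Recht and Soltanolkotabi showed that gradient descent recovers a signal at a geometric rate from a Gaussian model of raw computed tomography (CT) measurements. Their argument uses a case analysis, two chaining bounds, and two expectations estimated by simulation. We give a short, fully analytic proof for the same algorithm, step sizes and sample complexity. Its probabilistic content is one sample covariance bound and one application of Markov's inequality. We obtain the stated rate, constants included, whenever the step parameter is at most twice the signal norm. For very small signals we show that the stated rate is false, and we prove it with a correction factor of at least 7/8. The argument extends to arbitrary convex regularizers.

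## I. Introduction

A CT scanner records how much of each X-ray beam an object absorbs. By the Beer–Lambert law, this fraction is $1-e^{-a_i^\top x}$, where $x$ is the unknown density and $a_i$ describes the ray. Taking logarithms makes the problem linear, but is unstable for rays that are almost fully absorbed. Fridovich-Keil et al. [1] therefore fit the raw measurements by nonconvex least squares. Their main theorem says that, for Gaussian $a_i$, gradient descent from the origin converges geometrically to $x$.

The hard part of their proof is a lower bound on $\nabla\mathcal L(z)^\top(z-x)$ that is uniform in $z$. They split the directions $z-x$ into two angular regions. In each region they build a Lipschitz surrogate, control it by chaining, and bound its mean using Monte Carlo samples and a plot.

Our proof needs none of these steps. The gradient equals $M(z)(z-x)$ for a weighted covariance matrix $M(z)$. Apart from a set of exceptional rows, $M(z)$ dominates a matrix that does not depend on $z$. A single Gaussian integral, summed over all sets of rows, shows that the exceptional rows contribute little.

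Our contributions are as follows.

- We prove the main theorem of [1] using only textbook facts about nets and sample covariance matrices (Appendix A).
- We determine, up to a numerical factor, the range of step parameters in which the rate stated in [1] is correct.
- We adapt the proof to the regularized theorem of [1], with a larger admissible step size.

## II. Problem formulation

Fix a nonzero $x\in\mathbb R^n$, and write $r=\|x\|$ and $\hat x=x/r$. Norms are Euclidean for vectors and spectral for matrices. The measurements are
$$
y_i=f(a_i^\top x),\qquad f(u)=1-e^{-\max(u,0)},\qquad i=1,\dots,m,
$$
with independent $a_i\sim\mathcal N(0,I_n)$. The loss and its gradient are
$$
\mathcal L(z)=\frac1{2m}\sum_{i=1}^m\big(f(a_i^\top z)-y_i\big)^2,\qquad
\nabla\mathcal L(z)=\frac1m\sum_{i=1}^m f'(a_i^\top z)\big(f(a_i^\top z)-y_i\big)a_i .
$$
As in [1], we set $f'(0)=1/2$ and study the iteration
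$$
z_0=0,\qquad z_t=z_{t-1}-\mu_t\nabla\mathcal L(z_{t-1}), \tag{1}
$$
with step sizes
$$
\mu_1=\frac{4e^{-r^2/2}}{\operatorname{erfc}(r/\sqrt2)},\qquad \mu_t=\mu e^{-5r}\quad(t>1). \tag{2}
$$

## III. Global convergence in the unregularized setting

The main result is the following. Its proof is in Appendix A.

**Theorem 1.** *There is a numerical constant $c_1$ with the following property. Let $0<\mu\le 1/2$ and*
$$
m\ge \frac{c_1e^{16r}}{r^2}\,n .
$$
*With probability at least $1-3e^{-n}$, the iterates (1)–(2) satisfy, for all $t\ge0$,*
$$
\|z_t-x\|^2\le\big(1-\kappa\mu e^{-10r}\big)^t\,\|x\|^2, \tag{3}
$$
*where $\kappa=1+r/2-\mu/4$.*

Theorem 1 of [1] asserts (3) with $\kappa=1$ for all $\mu$ below a numerical constant $c_0$, with probability at least $1-8e^{-c_3n}$. Our theorem gives this bound whenever $\mu\le 2r$. In particular, any choice of $c_0\le1/2$ works for every signal with $\|x\|\ge c_0/2$. For the remaining signals we have $\kappa\ge1-\mu/4\ge7/8$. For comparison, the contraction factor derived in the proof in [1] corresponds to $\kappa=1/(2e^2)$.

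Some loss for small signals is unavoidable.

**Proposition 1.** *Fix $n\ge2$, $0<\mu\le1/2$ and $x$ with $0<r\le\mu/40$. As $m\to\infty$, with probability at least $1-3e^{-n}-o(1)$, inequality (3) with $\kappa=1$ fails for all sufficiently large $t$.*

The curvature of the loss near a small signal is about $1/2$. Each step therefore multiplies the squared error by about $(1-\mu/2)^2$, which exceeds $1-\mu$. Appendix C gives the proof.

## IV. Global convergence in the regularized setting

Let $\mathcal R:\mathbb R^n\to\mathbb R$ be convex, and put $\mathcal K=\{z:\mathcal R(z)\le\mathcal R(x)\}$. Let $\mathcal C$ be the closed cone generated by $\mathcal K-x$, and let $T$ be its intersection with the unit ball. The Gaussian width of a set $U$ is $\omega(U)=\mathbb E\sup_{v\in U}a^\top v$, with $a$ standard Gaussian. The quantity $m_0=\omega(T)^2$ now takes the place of the dimension.

**Theorem 2.** *Let $L=8(1+n/m)$, $0<\mu\le 1/(8L)$ and $m\ge c_1e^{16r}m_0/r^2$, where $c_1$ is a large enough numerical constant. Starting from $z_0=0$, run*
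$$
z_t=\mathcal P_{\mathcal K}\big(z_{t-1}-\mu_t\nabla\mathcal L(z_{t-1})\big)
$$
*with the step sizes (2), where $\mathcal P_{\mathcal K}$ is Euclidean projection. With probability at least $1-4e^{-m_0}$, inequality (3) holds for all $t\ge0$ with $\kappa=1+r/4-\mu L$.*

Again $\kappa\ge7/8$ always, and $\kappa\ge1$ when $r\ge4\mu L$. The corresponding result in [1] requires $\mu\le c_0(1+n/m)^{-2}$, whereas the first power suffices here. The proof is in Appendix B.

## V. Related work

*Tomographic reconstruction.* The model, the step sizes and the observation that $\mathbb Ez_1=x$ come from [1]. So does the plan of following one long step by a local contraction. Charisopoulos and Willett [2] obtain polynomial dependence on $r$ for a Polyak subgradient method on an $\ell_1$ loss. Lou et al. [3] analyze an extragradient method for a monotone variational inequality. Both works change the algorithm, and we know of no earlier proof for the iteration (1)–(2) other than that of [1].

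*Signal reconstruction from nonlinear measurements.* The closest antecedent of our argument is Waldspurger's analysis of alternating projections for phase retrieval [4, Lemmas 3.3, B.1 and B.2]. She isolates the rows on which the error exceeds the signal. She controls them, at a fixed accuracy, by two estimates that are uniform over sets of rows. We take this idea from her work. Our Lemma 1 replaces the two estimates by one exponential moment and covers all accuracies at once.

Comparing the residual with $a_i^\top(z-x)$ through the slope of a monotone link is standard; see, for example, [6]. Other approaches to nonsmooth links establish uniform estimates for gradients or matrices that depend on the iterate [7]–[10].

## VI. Discussion

The proof also shows that the exponential dependence on $r$ is not intrinsic to gradient descent. For $r\ge1$ and $m\ge Cr^9n$, one may replace the later steps in (2) by any constant $\eta\in(0,1/2]$ and obtain
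$$
\|z_t-x\|\le(1-c\eta r^{-3})^t\|x\|
$$
with numerical constants $c,C>0$. The remark ending Appendix A verifies this, and we have not optimized the exponent 9. Our results concern noiseless measurements; we do not revisit the noisy extension in [1].

## Appendix A. Proof of Theorem 1

### A. Proof outline

Step I concentrates three averages that do not depend on the iterate, which also locates $z_1$. Step II bounds every row submatrix of the measurement matrix. Step III deduces a curvature bound, and Step IV solves the resulting scalar recursion. The last two steps are deterministic.

We use two standard facts.

**Nets** [5, Lemmas 5.2 and 5.3]. There is a set $\mathcal V$ of at most $5^n$ unit vectors such that $\|B\|\le2\max_{v\in\mathcal V}\|Bv\|$ for every matrix $B$ with $n$ columns.

**Sample covariance** [5, Theorem 5.39 and Remark 5.40]. Let $\xi_1,\dots,\xi_m\in\mathbb R^p$ be i.i.d., not necessarily centered, with $\|\xi_i^\top v\|_{\psi_2}\le K\|v\|$ for all $v$. For $s\ge0$, with probability at least $1-2e^{-s}$,
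$$
\Big\|\frac1m\sum_i\xi_i\xi_i^\top-\mathbb E\,\xi_1\xi_1^\top\Big\|\le C_K\Big(\sqrt{\tfrac{p+s}{m}}+\tfrac{p+s}{m}\Big). \tag{4}
$$
This is Bernstein's inequality applied on a net.

Let $A$ be the matrix with rows $a_i^\top$, and let $A_S$ consist of the rows indexed by $S$. Write $u_i=a_i^\top x$ and $\delta_t=\|z_t-x\|/r$. The letter $g$ denotes a standard normal variable, and $\varphi$ is its density.

### B. Step I: Three averages and the first iteration

Define
$$
\bar w_i=\mathbf 1_{\{u_i>0\}}e^{-5u_i/2},\qquad H=\frac1m\sum_i\bar w_ia_ia_i^\top,\qquad b=\frac1m\sum_iy_ia_i .
$$
Since $\bar w_i,y_i\in[0,1]$, the vectors $\xi_i=(a_i,\sqrt{\bar w_i}\,a_i,y_i)\in\mathbb R^{2n+1}$ are sub-Gaussian with a numerical constant $K$. Apply (4) with $s=n$, noting that $m\ge n$, and read off three blocks. With probability at least $1-2e^{-n}$,
$$
\|A^\top A/m-I\|,\quad\|H-\mathbb EH\|,\quad\|b-\mathbb Eb\|\ \le\ \varepsilon:=C\sqrt{n/m}. \tag{5}
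$$
We take $C\ge128$, so that $128n/m\le\varepsilon$.

The first iterate is $z_1=\mu_1b/2$. Gaussian integration by parts gives $\mathbb Eb=\mathbb E[f'(rg)]\,x$, and
$$
\mathbb Ef'(rg)=\tfrac12\mathbb Ee^{-r|g|}=\tfrac12e^{r^2/2}\operatorname{erfc}(r/\sqrt2)=2/\mu_1 .
$$
Hence $\mathbb Ez_1=x$. By Jensen's inequality $\mu_1\le4e^r$, so (5) yields
$$
2\delta_1\le\mu_1\varepsilon/r\le4e^r\varepsilon/r. \tag{6}
$$

The matrix $\mathbb EH$ has eigenvalue $\int_0^\infty s^je^{-5rs/2}\varphi(s)\,ds$, with $j=2$ along $x$ and $j=0$ on $x^\perp$. In both cases $2s^j\varphi(s)$ is a probability density on $(0,\infty)$ with mean at most $\sqrt{8/\pi}<8/5$. Jensen's inequality therefore gives
$$
\lambda:=\lambda_{\min}(\mathbb EH)\ge\tfrac12e^{-4r}.
$$

Set $\alpha=\frac12e^{-9r/2}$, so that $\lambda-\alpha\ge\alpha r/2$. The assumption on $m$ says that $\varepsilon\le Cc_1^{-1/2}re^{-8r}$. Together with (6), this shows that for a large enough numerical $c_1$,
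$$
\varepsilon\le1,\qquad 2\varepsilon\le\lambda-\alpha,\qquad(2\delta_1)^{2/3}\le\alpha/3000. \tag{7}
$$
In particular $\|A\|^2\le2m$.

### C. Step II: Bounding the row submatrices

The next lemma says that a set of rows which is small in the direction $\hat x$ is small in every direction.

**Lemma 1.** *With probability at least $1-e^{-n}$, for every $S\subseteq\{1,\dots,m\}$ and every integer $k\ge n$,*
$$
\|A_S\|^2\le64k+16(m/k)^2\|A_S\hat x\|^2 .
$$

*Proof.* Fix $k$ and a unit vector $v$, and put $\tau=k/m$. With $g=a_i^\top\hat x$, we have $(a_i^\top v)^2\le g^2+g'^2$ for a standard normal $g'$ independent of $g$. Since $\mathbb Ee^{\theta g^2}=(1-2\theta)^{-1/2}$ for $\theta<1/2$,
$$
\mathbb E\exp\Big(\tfrac14(a_i^\top v)^2-\tau^{-2}(a_i^\top\hat x)^2\Big)\le\sqrt2\,\big(\tfrac12+2\tau^{-2}\big)^{-1/2}\le\tau .
$$
The rows are independent, so
$$
\mathbb E\sum_S\exp\Big(\tfrac14\|A_Sv\|^2-\tau^{-2}\|A_S\hat x\|^2\Big)\le\sum_S\tau^{|S|}=(1+\tau)^m\le e^k .
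$$
By Markov's inequality, all the exponents in this sum are at most $4k$, except with probability $e^{-3k}$. A union bound over $v\in\mathcal V$ and $k\ge n$ costs at most $5^ne^{-3n}/(1-e^{-3})\le e^{-n}$. The claim follows from $\|A_S\|^2\le4\max_{v\in\mathcal V}\|A_Sv\|^2$. ∎

From now on we assume (5) and the conclusion of Lemma 1. Together they hold with probability at least $1-3e^{-n}$.

### D. Step III: Curvature

Take any $z\in\mathbb R^n$, and put $h=z-x$ and $\delta=\|h\|/r$. By the fundamental theorem of calculus, $\nabla\mathcal L(z)=M(z)h$, where
$$
M(z)=\frac1m\sum_iw_ia_ia_i^\top,\qquad w_i=f'(a_i^\top z)\int_0^1f'(u_i+\theta a_i^\top h)\,d\theta\in[0,1].
$$
Thus $0\preceq M(z)\preceq2I$.

Let $S=\{i:|a_i^\top h|>|u_i|/4\}$. For $i\notin S$ we have $w_i\ge\bar w_i$. This is trivial if $u_i\le0$, and otherwise every argument of $f'$ in $w_i$ lies in $(0,5u_i/4]$. For $i\in S$ we have $w_i\ge0\ge\bar w_i-1$. Hence
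$$
M(z)\succeq H-\tfrac1mA_S^\top A_S. \tag{8}
$$

By the definition of $S$,
$$
\|A_S\hat x\|^2\le16\|Ah\|^2/r^2\le32m\delta^2 .
$$
Lemma 1 with $k=n+\lceil m\delta^{2/3}\rceil$ now gives
$$
\tfrac1m\|A_S\|^2\le128\tfrac nm+64\delta^{2/3}+512\delta^{2/3}\le\varepsilon+576\,\delta^{2/3}.
$$
Since $H\succeq(\lambda-\varepsilon)I$ and $\lambda-2\varepsilon\ge\alpha$, we conclude that
$$
\big(\alpha-576\,\delta^{2/3}\big)I\preceq M(z)\preceq2I. \tag{9}
$$

### E. Step IV: Completing the proof

Let $\eta=\mu e^{-5r}\le1/2$ and $q=1-\eta\alpha\ge1/2$. For $t\ge1$ we have $z_{t+1}-x=(I-\eta M(z_t))(z_t-x)$. By (9) the matrix $I-\eta M(z_t)$ is positive semidefinite, and
$$
\delta_{t+1}\le\big(q+576\,\eta\delta_t^{2/3}\big)\delta_t\le q\,\delta_t\exp\big(1152\,\eta\delta_t^{2/3}\big). \tag{10}
$$

We claim that $\delta_t\le2\delta_1q^{t-1}$ for all $t\ge1$. This is clear for $t=1$. Suppose it holds up to time $t$. Using $1-q^{2/3}\ge2\eta\alpha/3$ and (7),
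$$
1152\,\eta\sum_{s=1}^t\delta_s^{2/3}\le\frac{1152\,\eta\,(2\delta_1)^{2/3}}{1-q^{2/3}}\le\frac{1728}{3000}<\log2 .
$$
Iterating (10) gives $\delta_{t+1}\le2\delta_1q^t$, which proves the claim.

By (7), $2\delta_1\le1/2\le q$. Hence $\delta_t\le q^t$ for all $t\ge0$. Finally,
$$
q^2=1-\mu e^{-10r}\Big(e^{r/2}-\frac\mu4e^{-9r}\Big)\le1-\Big(1+\frac r2-\frac\mu4\Big)\mu e^{-10r}.
$$
This proves Theorem 1. ∎

*Remark.* The bound $\delta_t\le(1-\eta\alpha)^t$ used the values of $m$, $\alpha$ and $\eta$ only through (7) and $\eta\le1/2$. For $r\ge1$, restricting the integrals of Step I to $(0,1/r)$ gives $\lambda\ge cr^{-3}$ and $\mu_1\le Cr$. Then (7) holds with $\alpha=\lambda/2$ once $m\ge C'r^9n$. This proves the assertion in Section VI, with probability at least $1-3e^{-n}$.

## Appendix B. Proof of Theorem 2

We repeat the four steps, testing matrices only on the cone $\mathcal C$. The case $\mathcal K=\{x\}$ is trivial. Otherwise $T$ contains $0$ and a unit vector, so $m_0\ge1/(2\pi)$. Then $d=\lceil m_0\rceil$ satisfies $d\le\min(8m_0,n)$.

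Two standard facts replace those of Appendix A.

- **Restricted sample covariance.** Let $V$ contain $0$ and lie in the ball of radius 2 about $0$. For $s\ge1$, the bound (4) holds with $p$ replaced by $\omega(V)^2$, and with the norm of the deviation matrix $\Delta$ replaced by $\sup_{v\in V}|v^\top\Delta v|$. This is [11, Theorem 5.5] combined with the majorizing measure theorem.
- **Restricted norm.** Let $G$ be an $\ell\times n$ standard Gaussian matrix and $U$ a subset of the unit ball. Chevet's inequality and Gaussian concentration [12, Sections 8.7 and 5.2] give, for $s\ge0$,
$$
\mathbb P\Big(\sup_{v\in U}\|Gv\|>\sqrt\ell+\omega(U)+s\Big)\le e^{-s^2/2}. \tag{11}
$$

**Step I.** Apply the first fact to the same $\xi_i$, with $V=T\times T\times[-1,1]$ and $s=d$. Here $\omega(V)\le3\sqrt d$. Test on $(v,0,0)$, $(0,v,0)$ and $(v,0,\pm1)$. With probability at least $1-2e^{-d}$, for all $v\in T$,
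$$
|v^\top(A^\top A/m-I)v|,\quad|v^\top(H-\mathbb EH)v|,\quad|v^\top(b-\mathbb Eb)|\ \le\ \varepsilon:=C\sqrt{d/m}.
$$
Since $z_1=\mathcal P_{\mathcal K}(\mu_1b/2)$ and $x\in\mathcal K$,
$$
\|z_1-x\|^2\le(\mu_1b/2-x)^\top(z_1-x)\le\tfrac12\mu_1\varepsilon\|z_1-x\|.
$$
So (6) and (7) hold as before.

**Step II.** Put $N_S=\sup_{v\in T}\|A_Sv\|$, and let $P$ be the orthogonal projection onto $x^\perp$. The variable
$$
D_S=\Big(\sup_{v\in T}\|A_SPv\|-\sqrt{|S|}-\sqrt d\Big)_+
$$
is independent of $A_S\hat x$. Since $\omega(PT)\le\omega(T)$, (11) gives $\mathbb Ee^{D_S^2/4}\le2$. The triangle and Cauchy–Schwarz inequalities give $N_S^2\le4(\|A_S\hat x\|^2+|S|+d+D_S^2)$. Therefore
$$
\mathbb E\exp\Big(\tfrac1{16}N_S^2-\tau^{-2}\|A_S\hat x\|^2\Big)\le2e^{d/4}\Big(e^{1/4}\big(\tfrac12+2\tau^{-2}\big)^{-1/2}\Big)^{|S|}\le5^d\tau^{|S|}.
$$
Take $\tau=k/m$, sum over $S$, apply Markov's inequality at level $e^{4k}$, and take a union bound over $k\ge d$. This proves Lemma 1 with $N_S$ and $d$ in place of $\|A_S\|$ and $n$.

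**Step III.** For $z\in\mathcal K$, the vector $h=z-x$ lies in $\mathcal C$. Thus $\|Ah\|^2\le2m\|h\|^2$ and $\|A_Sh\|\le N_S\|h\|$. Testing (8) on $h$, with $k=d+\lceil m\delta^{2/3}\rceil$, gives
$$
h^\top M(z)h\ge(\alpha-576\,\delta^{2/3})\|h\|^2 .
$$

**Step IV.** By (11), except with probability $e^{-n}\le e^{-d}$, we have $\|A\|^2\le(\sqrt m+\sqrt n+\sqrt{2n})^2\le Lm$. Then $0\preceq M(z)\preceq LI$ for all $z$.

Put $\eta'=\eta(1-\mu L/2)$. For $t\ge1$, write $h=z_t-x$ and $M=M(z_t)$. Projection is nonexpansive and $\|Mh\|^2\le Lh^\top Mh$, so
$$
\|z_{t+1}-x\|^2\le\|h\|^2-2\eta'h^\top Mh\le\big(1-\eta'\alpha+576\,\eta'\delta_t^{2/3}\big)^2\|h\|^2 .
$$
This is the recursion (10) with $\mu$ replaced by $\mu'=\mu(1-\mu L/2)$. The conclusion of Appendix A therefore holds with $\mu'$, and
$$
(1+r/2-\mu'/4)\,\mu'\ge(1+r/4-\mu L)\,\mu .
$$
The total failure probability is at most $4e^{-d}\le4e^{-m_0}$. ∎

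## Appendix C. Proof of Proposition 1

Almost surely, all $u_i$ are nonzero and $z_1\ne x$. To see the latter, condition on the $u_i$. Either all $y_i$ vanish and $z_1=0$, or the component of $z_1$ in $x^\perp$ is a nondegenerate Gaussian.

On the event used in Appendix A, $z_t\to x$. The matrices $I-\eta M(z_t)$ are invertible because $\eta<1/2$, so $z_t\ne x$ for every $t$. For large $t$, each $a_i^\top z_t$ has the sign of $u_i$, and therefore
$$
M(z_t)\preceq H_0:=\frac1m\sum_i\mathbf 1_{\{u_i>0\}}a_ia_i^\top,\qquad\delta_{t+1}\ge(1-\mu\|H_0\|)\,\delta_t .
$$
As $m\to\infty$, $\|H_0\|\to1/2$ in probability. Since $r\le\mu/40$,
$$
(1-\mu/2)^2\ge1-\mu+10r\mu>1-\mu e^{-10r}.
$$
Thus, with probability at least $1-3e^{-n}-o(1)$, the ratio $\delta_t^2/(1-\mu e^{-10r})^t$ tends to infinity with $t$. ∎

## References

[1] S. Fridovich-Keil, F. Valdivia, G. Wetzstein, B. Recht, and M. Soltanolkotabi, "Gradient descent provably solves nonlinear tomographic reconstruction," arXiv:2310.03956.

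[2] V. Charisopoulos and R. Willett, "Nonlinear tomographic reconstruction via nonsmooth optimization," *SIAM J. Math. Data Sci.*, 2025. arXiv:2407.12984.

[3] M. Lou, K. A. Verchand, S. Fridovich-Keil, and A. Pananjady, "Accurate, provable and fast polychromatic tomographic reconstruction: A variational inequality approach," arXiv:2503.19925.

[4] I. Waldspurger, "Phase retrieval with random Gaussian sensing vectors by alternating projections," *IEEE Trans. Inf. Theory*, 2018. Lemma numbers refer to arXiv:1609.03088.

[5] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

[6] G. Yehudai and O. Shamir, "Learning a single neuron with gradient methods," *Conference on Learning Theory*, 2020.

[7] M. Soltanolkotabi, "Learning ReLUs via gradient descent," *Advances in Neural Information Processing Systems*, 2017.

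[8] P. Hand, O. Leong, and V. Voroninski, "Optimal sample complexity of subgradient descent for amplitude flow via non-Lipschitz matrix concentration," arXiv:2011.00288.

[9] J. Chen, L. Ding, D. Xia, and M. Yuan, "Low-rank tensor estimation from nonlinear observations: A unified framework," arXiv:2510.16965.

[10] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: A unified framework," arXiv:2609.02120.

[11] S. Dirksen, "Tail bounds via generic chaining," *Electron. J. Probab.*, vol. 20, 2015. arXiv:1309.3522.

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
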